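\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mS}{\mathbf{\Sigma}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{propn}{Proposition}
\newtheorem{thm}{Theorem}

\title{A Noncommutative de Leeuw--Kahane--Katznelson Theorem\\
and Near-Optimal Coded Apertures on Every Finite Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the coefficient problem of Fourier analysis on every compact group,
with the matrix-valued coefficients compared in the operator order. For each
square integrable $f$ there is a continuous $g$ with
$\|g\|_\infty\le C\|f\|_2$ and $\|g*h\|_2\ge\|f*h\|_2$ for all $h$, where $C$ is
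universal. The proof enlarges Gram matrices by random corrections that act at
second order. We also show that every finite group of order $n$ carries an
exactly orthogonal convolution matrix with entries $O(n^{-1/2})$. For imaging
systems modeled as convolution over a finite group, with thermal and shot
noise, we deduce that one static mask attains the waterfilling bound on linear
mean square error, up to a universal factor in exposure time. A universal
number of gray levels suffices. On infinite compact groups, the domination
theorem also holds with a multiple of a binary mask in place of $g$.
\end{abstract}

\section{Introduction}

A coded aperture convolves the scene with a mask, whose transmittance must lie
between $0$ and $1$. Parseval's identity then limits the total spectral energy
of the mask. The basic design question is whether that energy can be placed
where the scene requires it. Uniformly redundant arrays~\cite{fc} spread it
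evenly, and~\cite{ytw} compared them with random masks under a model of thermal
and shot noise. Ajjanagadde, Thrampoulidis, Yedidia and Wornell~\cite{atyw}
showed that, up to a constant factor, any allocation is possible. They used
Nazarov's form~\cite{naz} of the theorem of de Leeuw, Kahane and
Katznelson~\cite{dkk}: every square summable sequence is dominated by the
Fourier coefficients of a bounded function.

That argument needs one basis that diagonalizes all masks, and so needs the
symmetries of the system to commute. On a noncommutative group the Fourier
coefficients are matrices. Making their entries or their norms large does not
help, since such a matrix can still be singular. One needs the operator
inequality $\hat g^*\hat g\succeq\hat f^*\hat f$ in every representation.

Random Fourier series with unitary coefficients~\cite{fr,mp} give such a $g$ in
every $L^p$ with $p<\infty$. On a group of order $n$ they give
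$\|g\|_\infty=O(\sqrt{\log n})\|f\|_2$. Lust-Piquard~\cite{lp} obtained
noncommutative versions of the theorems of~\cite{dkk,naz}; see also the
survey~\cite{ver}. To our knowledge, these compare scalar quantities, such as
moduli of matrix entries, and the operator inequality was not known for bounded
$g$. For flat spectra, binary constructions are now available on all cyclic
groups~\cite{bbmst,oai}, but they do not address matrix coefficients.

We make three contributions, all with constants independent of the group.

First, we construct on every finite group a bounded real function whose
spectrum is exactly flat (Thm.~\ref{thm:flat}). This is a gray-level uniformly
redundant array of constant contrast, with no arithmetic condition on the group.

Second, and principally, we prove the de Leeuw--Kahane--Katznelson theorem in
the operator order on every compact group (Thm.~\ref{thm:main}). On finite
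groups this determines the best linear estimation error, up to a constant factor
in exposure time, for any positive definite scene covariance
(Prop.~\ref{propn:tight}).

Third, we show that binary masks suffice for domination on infinite compact
groups, and that boundedly many gray levels suffice on finite groups
(Thm.~\ref{thm:levels}).

We keep the scheme of~\cite{dkk}: randomize, truncate, and correct. The new
ingredient is the correction. It repairs a few small singular values by coupling
them to a random subspace on which the matrix is already large. The idea of
enlarging a Gram matrix by an oscillation that acts at second order comes from
Nash's work on isometric embeddings~\cite{nash}.

\section{Model}

Let $G$ be a compact group with Haar probability measure, and put
$(g*h)(x)=\int g(xy^{-1})h(y)\,dy$. Functions are real unless stated otherwise.
A \emph{mask} is a measurable $a:G\to[0,1]$, and its transmissivity is
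$\rho=\int a$. We say that $g$ \emph{dominates} $f$ if
\[
\|g*h\|_2\ge\|f*h\|_2\qquad\text{for all }h\in L^2(G).
\]
The letters $c,C$ denote positive universal constants that may change between
occurrences.

For the imaging problem, let $G$ have order $n$. We use the model
of~\cite{atyw} with $G$ in place of the cyclic group. The scene
$\mathbf s\in\R^G$ has known mean and covariance $\mS\succ0$. The transfer matrix
is the convolution matrix $\mA_{xy}=a(xy^{-1})/n$. After exposure time $t$ one
observes $t\mA\mathbf s+\mathbf z$. The noise $\mathbf z$ is centered,
uncorrelated with the scene, and has covariance $t(W+J\rho)I/n$, where $W>0$ and
$J\ge0$ measure thermal and shot noise. The linear minimum mean square error
(LMMSE) is
\begin{equation}\label{eq:lmmse}
m(t,a)=\tr\Big(\mS^{-1}+\frac{tn}{W+J\rho}\,\mA^{\mathsf T}\mA\Big)^{-1}.
\end{equation}

We use the real form of the Peter--Weyl theorem. The irreducible real
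representations of a compact group can be written as unitary matrices
$\pi_j(x)\in M_{d_j}(\K_j)$, where $\K_j$ is $\R$, $\mathbb C$ or the
quaternions. Put $w_j=d_j\dim_\R\K_j$, so that $d_j\le w_j\le4d_j$. For matrices
write
\[
\ip XY=\operatorname{Re}\tr X^*Y,\qquad \|X\|^2=\ip XX,\qquad |X|^2=X^*X,
\]
and let $\|X\|_\op$ be the operator norm. The \emph{blocks} of $g$ are
$\hat g_j=\int g\,\pi_j$. They satisfy
\[
g=\sum_jw_j\ip{\hat g_j}{\pi_j(\cdot)},\qquad
\|g\|_2^2=\sum_jw_j\|\hat g_j\|^2,\qquad
(\widehat{g*h})_j=\hat g_j\hat h_j .
\]
Every family of blocks for which the middle sum is finite comes from a function
in $L^2(G)$. Thus $g$ dominates $f$ exactly when
$|\hat g_j|^2\succeq|\hat f_j|^2$ for all $j$. For finite $G$ we have
$\sum_jw_jd_j=n$.

Adding a constant to a function changes only the block of the trivial
representation. Choosing the sign that makes $\pm\int g\ge0$, we see that
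\begin{equation}\label{eq:mask}
\text{if $|g|\le M$, then one of the masks $(1\pm g/M)/2$ dominates $g/(2M)$.}
\end{equation}

We use the same letter for a subspace and its orthogonal projection. A
\emph{standard Gaussian} matrix $\Gamma$ has independent $N(0,1)$ real
coordinates. If it has at most $d$ rows and columns, it satisfies the standard
bound
\begin{equation}\label{eq:gauss}
\E\|\Gamma\|_\op^4\le Cd^2.
\end{equation}

\section{Results}

The error~\eqref{eq:lmmse} is a convex, decreasing function of
$\mA^{\mathsf T}\mA$ when $\rho$ is fixed. We first optimize over all Gram
matrices allowed by Parseval's identity. We then construct a mask that dominates
the optimizer up to a constant.

The obstacle in the second step is the following. Suppose that a large block has
a single small singular value. The obvious correction is a multiple of one
matrix entry of $\pi_j$, in suitable bases. Such an entry can be supported on a
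fraction of order $1/d_j$ of the group, as happens for induced representations.
Truncation may then remove nearly all of the correction. We need corrections
that are spread over the group, however small the deficient subspace is.

\subsection{Lower bound}

For finite $G$ define
\begin{equation}\label{eq:lb}
m_{\rm lb}(t)=\min_{\mN}\ \tr\Big(\mS^{-1}+\frac{tn}{W+J}\,\mN\Big)^{-1},
\end{equation}
where $\mN$ ranges over positive semidefinite convolution matrices of trace at
most $1$. This is a convex program. If $\mS$ is itself a convolution matrix, it
is solved by waterfilling on the eigenvalues of $\mS$.

\begin{propn}\label{propn:lb}
Every mask satisfies $m(t,a)\ge m_{\rm lb}(t)$. The same bound holds if the time
$t$ is divided among finitely many masks, chosen in advance and recorded
separately with uncorrelated noise.
\end{propn}

\begin{proof}
We have $\tr\mA^{\mathsf T}\mA=\|a\|_2^2\le\rho$ and
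$\rho/(W+J\rho)\le1/(W+J)$. Hence
$\mN=(W+J)\mA^{\mathsf T}\mA/(W+J\rho)$ is feasible in~\eqref{eq:lb}. Several
exposures give a convex combination of such matrices.
\end{proof}

\subsection{Upper bound}

We begin with flat spectra, which can be attained exactly. The argument for
general spectra in Sec.~\ref{sec:corr} can be read independently.

\subsubsection{i.i.d.\ scenes}

If $\mS$ is a multiple of the identity, so is the optimal $\mN$.

\begin{thm}\label{thm:flat}
There is a universal $M$ such that every finite group $G$, of order $n$, has a
function $u:G\to[-M,M]$ for which the matrix
$\big(u(xy^{-1})/\sqrt n\big)_{x,y\in G}$ is orthogonal.
\end{thm}

For the mask $(1+u/M)/2$, every singular value of $\mA$ on the functions of mean
zero equals $1/(2M\sqrt n)$.

We first treat matrices with substantially more rows than columns. The method
adapts the partial coloring arguments of~\cite{spe,glu,gia}. We use the
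Khatri--\v Sid\'ak inequality (see~\cite{gia}): under a centered Gaussian
measure, a symmetric convex set and a symmetric slab are nonnegatively
correlated.

\begin{lemma}\label{lem:tall}
Let $G$ have order $n$ and let $\gamma>0$. For $j$ in some set of blocks, let
$p_j+\gamma d_j\le q_j\le d_j$. For $x\in G$, let $Z_j(x)$ be a $q_j\times p_j$
matrix over $\K_j$ with $\|Z_j(x)\|_\op\le1$. There are $q_j\times p_j$ matrices
$Y_j$, with all $p_j$ singular values in $[1,2]$, such that
\[
\max_x\Big|\sum_jw_j\ip{Y_j}{Z_j(x)}\Big|\le C_\gamma\sqrt n .
\]
\end{lemma}

\begin{proof}
Start from $Y_j=0$. We keep all singular values at most $2$, and call those
below $1$ \emph{free}. Let $P_j$ be the span of the free right singular vectors,
and let $k_j=\dim P_j$. Let $Q_j$ be the orthogonal complement of the left
singular vectors whose singular values are at least $1$. Then
$\dim Q_j\ge\gamma d_j$, and $Y_j$ is the orthogonal sum of a free part
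$P_j\to Q_j$ and a part that we no longer change. Put $s=\sum w_jk_j\le n$, and
suppose $s>0$.

Take independent standard Gaussian maps $\Gamma_j:P_j\to Q_j$, and put
$\Delta_j=\Gamma_j/(C_1\sqrt{d_j})$. By~\eqref{eq:gauss}, a suitable $C_1\ge2$
makes $\|\Delta_j\|_\op\le1$ hold for all $j$ with probability at least
$2^{-s}$. For each $x$, the Gaussian variable $\sum w_j\ip{\Delta_j}{Z_j(x)}$ has
variance at most $\sum w_j^2k_j/(C_1^2d_j)\le s$. The slab condition
\begin{equation}\label{eq:slab}
\Big|\sum_jw_j\ip{\Delta_j}{Z_j(x)}\Big|\le\sqrt{2s\log(4n/s)}
\end{equation}
therefore fails with probability at most $s/(2n)$. By Khatri--\v Sid\'ak, the
norm conditions and all $n$ slab conditions hold together with probability at
least $2^{-s}(1-s/(2n))^n\ge4^{-s}$.

The $\Gamma_j$ have $N\ge\gamma s$ real coordinates in total, and
$\Pr(\sum\|\Gamma_j\|^2\le\beta N)\le(e\beta)^{N/2}$ for $0<\beta<1$. This is
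less than $4^{-s}$ for a small $\beta$ depending only on $\gamma$. So some
outcome satisfies all the conditions and has
$\sum w_j\|\Delta_j\|^2\ge c_\gamma s$. Choose its overall sign so that
$\sum w_j\ip{Y_j}{\Delta_j}\ge0$, and replace $Y_j$ by $Y_j+\Delta_j$. The
singular values remain at most $2$.

Consider the potential
$\Phi=\sum_jw_j\sum_{\sigma\text{ free}}(4-\sigma^2)$, which lies in $[3s,4s]$.
In terms of the old $Y_j$, its new value is at most
\[
\sum_jw_j\big(4k_j-\|Y_jP_j+\Delta_j\|^2\big)\le\Phi-c_\gamma s
\le(1-c_\gamma/4)\Phi .
\]
After $i$ steps, therefore, $s\le\frac43(1-c_\gamma/4)^in$. The process ends, and
the bounds~\eqref{eq:slab} sum to at most $C_\gamma\sqrt n$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:flat}]
Define the \emph{height} of a family of blocks $X=(X_j)$ to be the supremum norm
of the function $n^{-1/2}\sum w_j\ip{X_j}{\pi_j(\cdot)}$. It suffices to find
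unitary blocks of bounded height, and to take this function as $u$.

Put $r=2400$. Spencer's theorem~\cite{spe} says that any collection of at most
$n$ vectors in $[-1,1]^n$ has a signed sum of supremum norm at most $C\sqrt n$.
For $d_j<32r$ the functions $w_j\ip I{\pi_j(\cdot)}$ are uniformly bounded. So
these blocks can be set to $\pm I$ with bounded height.

From now on we consider only blocks with $d_j\ge32r$, and omit $j$. Every step
is performed on these blocks simultaneously, using Lemma~\ref{lem:tall} with
$\gamma=1/(16r)$. Note that
\[
\ip{B_1YB_2+B_3Y^*B_4}{\pi(x)}=\ip Y{B_1^*\pi(x)B_2^*+B_4\pi(x)^*B_3}.
\]
Thus, if $\|B_1\|_\op\|B_2\|_\op+\|B_3\|_\op\|B_4\|_\op\le b$ in every block, the
lemma lets us choose $Y$ so that $B_1YB_2+B_3Y^*B_4$ has height at most $Cb$.

\emph{Step 1: bounded condition number.} Let $p=\lceil3d/4\rceil$. Apply the
lemma to the first $p$ columns, leaving the others zero. The resulting blocks
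have the form $U\operatorname{diag}(T,0)$, where $U$ is unitary and $T$ is
$p\times p$ with singular values in $[1,2]$. Apply the lemma again, with $Y$ of
size $p\times(d-p)$, to obtain blocks of bounded height of the form
\[
X=U\begin{pmatrix}T&Y\\-Y^*T&0\end{pmatrix}
=U\begin{pmatrix}I&Y\\-Y^*&0\end{pmatrix}\begin{pmatrix}T&0\\0&I\end{pmatrix}.
\]
The middle factor splits into an identity and matrices
$\left(\begin{smallmatrix}1&y\\-y&0\end{smallmatrix}\right)$ with $1\le y\le2$.
Each has norm at most $1+y$ and determinant $y^2$, so its singular values lie in
$[1/2,3]$. After doubling $X$ we have
\begin{equation}\label{eq:cond}
I\preceq|X|^2\preceq(1+\varepsilon)I
\end{equation}
with $\varepsilon=143$.

\emph{Step 2: an elementary move.} Suppose that~\eqref{eq:cond} holds with
$0<\varepsilon\le143$, and put $\alpha=\varepsilon/(32r)$. Let $P,Q$ be
orthogonal subspaces with $\dim Q-\dim P\ge\gamma d$. The \emph{move} $(P,Q)$ is
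\[
X\longmapsto X+(X^*)^{-1}S,\qquad S=\sqrt\alpha\,(Y-Y^*),
\]
where $Y:P\to Q$ is chosen by the lemma. It adds at most $C\sqrt\alpha$ to the
height. Since $S+S^*=0$, it increases $|X|^2$ by exactly $S^*(X^*X)^{-1}S$. Also
$S^*S=\alpha(Y^*Y+YY^*)$. So the increase is at most $4\alpha(P+Q)$ whenever
$|X|^2\succeq I$, and at least $\alpha P/300$ whenever $|X|^2\preceq300I$.

\emph{Step 3: reducing $\varepsilon$.} Let $L$ be the spectral subspace of
$|X|^2$ for $[1,1+\varepsilon/2]$, and keep it fixed during the following moves.
\begin{itemize}
\item If $\dim L\le d/(4r)$, choose mutually orthogonal subspaces
$Q_1,\dots,Q_r\subset L^\perp$ of dimension $\lfloor d/(2r)\rfloor$. Perform the
moves $(L,Q_i)$ in turn.
\item Otherwise $\dim L>8$. Split $L$ into four orthogonal subspaces $P_i$ whose
dimensions differ by at most one. Perform each move $(P_i,L\ominus P_i)$ a total
of $r$ times.
\end{itemize}
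Each move has dimension gap at least $\gamma d$, and $4r$ rounds suffice for all
blocks. In both cases the total increase of $|X|^2$ is at most
$(\varepsilon/2)L+4\alpha L^\perp$. In particular $|X|^2\preceq300I$ throughout,
so the total increase is at least $(r\alpha/300)L=8\alpha L$. Hence the new
blocks satisfy
\[
(1+8\alpha)I\preceq|X|^2\preceq(1+\varepsilon+4\alpha)I .
\]
Divide them all by $\sqrt{1+8\alpha}$. Now~\eqref{eq:cond} holds with
$(1-\frac1{8r})\varepsilon$ in place of $\varepsilon$, and the height has grown
by at most $C\sqrt\varepsilon$. On iterating, these costs form a convergent
geometric series. Any limit point consists of unitary blocks of bounded height.
\end{proof}

\subsubsection{Correlated scenes}\label{sec:corr}

A general covariance calls for a general spectrum. The following is our main
result.

\begin{thm}\label{thm:main}
Let $G$ be a compact group, let $\|f\|_2=1$, and let $0<\varepsilon\le1/2$. There
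is a real continuous function $g$ with
\[
\hat g_j^*\hat g_j\succeq\hat f_j^*\hat f_j\ \text{ for all }j,\qquad
\|g\|_\infty\le C\sqrt{\log(1/\varepsilon)},\qquad \|g\|_2\le1+\varepsilon .
\]
\end{thm}

Before proving it, we record the consequence for imaging.

\begin{propn}\label{propn:tight}
For every finite $G$ and all $\mS,W,J,t$ as in the model, some mask satisfies
$m(Ct,a)\le m_{\rm lb}(t)$.
\end{propn}

\begin{proof}
Let $\mN$ attain~\eqref{eq:lb}; we may assume $\tr\mN=1$. Its square root is a
polynomial in $\mN$, so it is convolution by some $f$, and $\|f\|_2^2=\tr\mN=1$.
Thm.~\ref{thm:main} and~\eqref{eq:mask} give a mask with
$\mA^{\mathsf T}\mA\succeq c\mN$. Since $\rho\le1$, the claim follows
from~\eqref{eq:lmmse}.
\end{proof}

With Prop.~\ref{propn:lb}, this shows that a preprogrammed sequence of masks
saves at most a constant factor in exposure time over a single mask.

The proof of Thm.~\ref{thm:main} uses a standard estimate from~\cite{mp}. If $Y$
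is a uniformly random isometry from a fixed space into $\K^q$, then for every
matrix $Z$ of the same shape,
\begin{equation}\label{eq:haar}
\E\exp\ip ZY\le\exp(C\|Z\|^2/q).
\end{equation}
To recall why, it is enough to take $Y$ unitary. Realize it as the polar factor
of a standard Gaussian matrix $\Gamma$. By invariance,
$\E[\Gamma\mid Y]=c_qY$, where $c_q$ is the mean singular value of $\Gamma$.
H\"older's inequality and~\eqref{eq:gauss} give $c_q\ge c\sqrt q$. Jensen's
inequality then gives~\eqref{eq:haar}.

The next lemma supplies the correction. The factor $1/d$ in~\eqref{eq:spread} is
what spreads it over the group.

\begin{lemma}\label{lem:twist}
Let $F,E\in M_d(\K)$ and $0<\eta\le1/2$. Put $b=\|E\|/\sqrt\eta$ and
$v=b(b+\|F\|)$. There is a random $\delta\in M_d(\K)$ that always satisfies
\begin{equation}\label{eq:grow}
|F+\delta|^2\succeq(1-\eta)|F|^2+|E|^2,
\end{equation}
and for which
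\begin{equation}\label{eq:spread}
\|\delta\|^2\le Cv,\qquad
\E\exp\ip Z\delta\le\exp\big(Cv\|Z\|_\op^2/d\big)\quad\text{for all }Z\in M_d(\K).
\end{equation}
\end{lemma}

\begin{proof}
If $E=0$, take $\delta=0$. Otherwise, replace $E$ by
$(E^*E+\|E\|^2I/d)^{1/2}$. This strengthens~\eqref{eq:grow} and at most doubles
$v$, so we may assume that $E$ is invertible.

Let $B$ be the positive square root of the right side of~\eqref{eq:grow}. Write
$FB^{-1}=UR$, with $U$ unitary and $R\succeq0$. We shall take
$\delta=U\Delta B$. Then $F+\delta=U(R+\Delta)B$, so~\eqref{eq:grow} holds if all
singular values of $R+\Delta$ are at least $1$.

Let $P$ be the spectral subspace of $R$ for $[0,1)$, and let $k=\dim P$. If
$k=0$, take $\Delta=0$. The matrix $S=EB^{-1}$ satisfies $S^*S=I-(1-\eta)R^2$,
which commutes with $P$ and is at least $\eta$ on $P$. Thus
$\|PS^{-1}\|_\op^2=\|P(S^*S)^{-1}P\|_\op\le1/\eta$. Since $B=S^{-1}E$,
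\begin{equation}\label{eq:PB}
\|BP\|=\|PB\|\le b .
\end{equation}

\emph{Case 1: $k/d\ge b/(4(b+\|F\|))$.} Take $\Delta=2Y$, where $Y$ is a random
unitary map of $P$, extended by zero. On $P$, the matrix $R+\Delta$ is a
contraction plus twice a unitary. On $P^\perp$ it equals $R$. Its singular values
are therefore at least $1$. By~\eqref{eq:PB}, $\|\delta\|\le2b$. Moreover
$\ip Z\delta=2\ip{U^*ZBP}Y$ and $\|U^*ZBP\|\le b\|Z\|_\op$. Since
$b^2/k\le4v/d$, estimate~\eqref{eq:haar} gives~\eqref{eq:spread}.

\emph{Case 2: $k/d<b/(4(b+\|F\|))$.} Here $k<d/4$ and $(k/d)\|F\|^2\le v/4$. Put
$N=RB=U^*F$. At most $d/4$ singular values of $N$ exceed $2\|F\|/\sqrt d$. Let
$Q$ be the orthogonal complement of the span of $P$ and the corresponding left
singular vectors. Then
\begin{equation}\label{eq:Q}
\dim Q\ge d/2,\qquad \sqrt k\,\|QN\|_\op\le2\sqrt{k/d}\,\|F\|\le\sqrt v .
\end{equation}
Let $Y:P\to Q$ be a random isometry, extended by zero, and take
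\[
\Delta=2(Y-Y^*R).
\]
Using $Y=QYP$, $QP=0$ and $PR=RP$, we obtain
\[
R+\Delta=\big[PR+P^\perp+2(Y-Y^*)\big]\,\big[P+P^\perp R\big].
\]
The second factor is at least $I$. The first preserves
$P\oplus\operatorname{range}Y$, where it is a contraction plus twice a unitary.
It is the identity on the orthogonal complement. So both factors have all
singular values at least $1$, which proves~\eqref{eq:grow}.

Now $\delta=2U(YPB-Y^*QN)$. By~\eqref{eq:PB} and~\eqref{eq:Q},
$\|\delta\|\le4\sqrt v$. Also
\[
\ip Z\delta=2\ip{U^*ZBP-QNZ^*UP}{Y}.
\]
The matrix paired with $Y$ has norm at most
$(b+\sqrt k\|QN\|_\op)\|Z\|_\op\le2\sqrt v\,\|Z\|_\op$. Since $\dim Q\ge d/2$,
estimate~\eqref{eq:haar} gives~\eqref{eq:spread}.
\end{proof}

We next pass from blocks to functions. Suppose that independent random blocks
$\delta_j$ satisfy~\eqref{eq:spread} with parameters $v_j$, where
$\sum w_jv_j\le\sigma^2$ and $\sigma>0$. Only countably many are nonzero, and they
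are the blocks of a random $\xi\in L^2(G)$. Since $\pi_j(x)$ is unitary and
$w_j\le4d_j$, every partial sum $\xi'$ of its series satisfies
$\E e^{\lambda\xi'(x)}\le e^{C\lambda^2\sigma^2}$ for all $x$ and all real
$\lambda$. By Fatou's lemma, $\E\|\xi\|_p^p\le(C_0\sigma\sqrt p)^p$ for $p\ge2$.

Clipping $\xi$ to $[-\tau,\tau]$ causes a pointwise squared error of at most
$|\xi|^p\tau^{2-p}$. The clipped function can be approximated in $L^2$ by
continuous functions with the same bound. Hence there are a realization of $\xi$
and a continuous $u$ with
\begin{equation}\label{eq:clip}
\|u\|_\infty\le\tau,\qquad \|\xi-u\|_2\le2\tau\,(C_0\sigma\sqrt p/\tau)^{p/2}.
\end{equation}
We account for the clipping error with the matrix inequality
\begin{equation}\label{eq:cs}
|F|^2+\eta^{-1}|H|^2\succeq(1-\eta)|F+H|^2\qquad(0<\eta<1),
\end{equation}
which follows from convexity of the squared norm.

The following lemma says that a function can absorb the spectrum of a second
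function of small $L^2$ norm, through a uniformly small change.

\begin{lemma}\label{lem:repair}
There is a universal $\eta_0\in(0,1/16]$ with the following property. If
$0<\eta\le\eta_0$, $\|g\|_2\le2$ and $\|\varphi\|_2\le\eta^5$, then some
continuous $u$ with $\|u\|_\infty\le2\eta$ satisfies
\[
|\hat g_j+\hat u_j|^2\succeq(1-4\eta)\big(|\hat g_j|^2+|\hat\varphi_j|^2\big)
\quad\text{for all }j .
\]
\end{lemma}

\begin{proof}
We describe one step, for which $\|g\|_2\le3$ is enough. Apply
Lemma~\ref{lem:twist} independently to the pairs $(\hat g_j,\hat\varphi_j)$. By
Cauchy--Schwarz,
\[
\sum_jw_jv_j\le\frac{\|\varphi\|_2^2}{\eta}
+\frac{\|\varphi\|_2\|g\|_2}{\sqrt\eta}\le\eta^9+3\eta^{9/2}\le\eta^4 .
\]
Use~\eqref{eq:clip} with $\sigma=\eta^2$, $\tau=\eta$ and $p=12$. It gives $\xi$
and a continuous $u_0$ with $\|u_0\|_\infty\le\eta$ and
$\|\xi-u_0\|_2\le C\eta^7$. Put $g'=g+u_0$ and
$\varphi'=(\xi-u_0)/\sqrt\eta$. If $\eta_0$ is small enough, then
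$\|\varphi'\|_2\le(\eta/2)^5$. By~\eqref{eq:cs} and~\eqref{eq:grow},
\[
|\hat g'_j|^2+|\hat\varphi'_j|^2\succeq(1-\eta)|\hat g_j+\delta_j|^2
\succeq(1-\eta)^2\big(|\hat g_j|^2+|\hat\varphi_j|^2\big).
\]
Repeat the step with $\eta/2,\eta/4,\dots$. The corrections sum uniformly to a
continuous $u$ with $\|u\|_\infty\le2\eta$, so all the intermediate functions
have $L^2$ norm at most $3$. The successive functions $\varphi$ tend to zero in
$L^2$, and $\prod_{i\ge0}(1-2^{-i}\eta)^2\ge1-4\eta$. Pass to the limit in each
block.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\eta=c\varepsilon\le\eta_0$. Take $\delta_j=Y_j\hat f_j$ with independent
random unitaries $Y_j$. Then $|\delta_j|^2=|\hat f_j|^2$,
and~\eqref{eq:haar} gives~\eqref{eq:spread} with $v_j=\|\hat f_j\|^2$.
Apply~\eqref{eq:clip} with $\sigma=1$, $p=C\log(1/\eta)$ and $\tau=4C_0\sqrt p$.
We obtain a continuous $g_0$ with $\|g_0\|_\infty\le\tau$ and
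$\|\xi-g_0\|_2\le\eta^6$.

Put $\varphi=(\xi-g_0)/\sqrt\eta$. By~\eqref{eq:cs},
$|(\hat g_0)_j|^2+|\hat\varphi_j|^2\succeq(1-\eta)|\hat f_j|^2$. With $u$ from
Lemma~\ref{lem:repair}, the function $g=(g_0+u)/\sqrt{1-5\eta}$ dominates $f$. It
has the required supremum norm, and
$\|g\|_2\le(1+3\eta)/\sqrt{1-5\eta}\le1+\varepsilon$.
\end{proof}

The dependence on $\varepsilon$ is optimal. On $\{\pm1\}^k$, let $f$ be the
normalized sum of the coordinates. Any dominating $g$ with
$\|g\|_2\le1+\varepsilon$ is within $\sqrt{3\varepsilon}$ in $L^2$ of a signed
version of that sum. For large $k$, the central limit theorem forces
$\|g\|_\infty\ge c\sqrt{\log(1/\varepsilon)}$.

\subsection{Masks with few gray levels}

\begin{thm}\label{thm:levels}
There are universal $c>0$ and $K\in\mathbb N$ such that the following holds for
every compact group $G$ and every $f$ with $\|f\|_2=1$.
\begin{enumerate}
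\item[(a)] If $G$ is infinite, some mask with values in $\{0,1\}$ dominates $cf$.
\item[(b)] If $G$ is finite, some mask with values in $\{0,1/K,\dots,1\}$
dominates $cf$.
\end{enumerate}
\end{thm}

In particular, Prop.~\ref{propn:tight} holds with $K+1$ gray levels. Part (b)
needs a rounding lemma. Its core is a group version of Spencer's theorem, which
was asked for in~\cite{bkmz} and which we understand has since been proved by
Bandeira and B\"olcskei. We claim no novelty for it. We give a proof because we
need it for all subsets of the group. The proof combines Spencer's pigeonhole
argument with the Gaussian shift proof of the dual Sudakov
inequality~\cite{lt}.

For $v\in\R^G$ put $V_j=\sum_xv(x)\pi_j(x)$ and $\|v\|_G=\max_j\|V_j\|_\op$.

\begin{lemma}\label{lem:round}
If $G$ has order $n$, every $b\in\R^G$ has a rounding $z$, with
$z(x)\in\{\lfloor b(x)\rfloor,\lceil b(x)\rceil\}$, such that
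$\|z-b\|_G\le C\sqrt n$.
\end{lemma}

\begin{proof}
Let $S\subset G$ have size $s=\varepsilon n\ge10$. Put
$\tau=C_2\varepsilon^{1/8}$ and $\mathcal B=\{v:\|v\|_G\le\tau\sqrt n\}$. For a
random sign vector $v$ supported on $S$, expanding the fourth power gives
$\E\,n^{-1}\sum w_j\|V_j^*V_j\|^2\le3s^2$. So this sum is at most $6s^2$ for at
least $2^{s-1}$ sign vectors, which we call good. Split the singular values of
each $V_j$ at $\tau\sqrt n$. This writes a good $v$ as $v'+v''$, with
\[
v'\in\mathcal B,\qquad \sum_xv''(x)^2\le6\varepsilon^2n/\tau^2 .
\]

Let $\zeta$ have independent $N(0,\beta^2)$ coordinates, where
$\beta=c_2\tau\varepsilon^{1/4}$. The matrices $\sum_x\zeta(x)\pi_j(x)$ are
independent, and are $\beta\sqrt{n/w_j}$ times standard Gaussians. For small
$c_2$, \eqref{eq:gauss} gives
$\Pr(\zeta\in\mathcal B)\ge(1-\varepsilon/200)^n\ge e^{-s/100}$. Since
$\mathcal B$ is symmetric,
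\[
\Pr(\zeta\in v''+\mathcal B)\ge
\exp\Big(-\frac{\sum_xv''(x)^2}{2\beta^2}\Big)\Pr(\zeta\in\mathcal B)
\ge e^{-s/50},
\]
provided $C_2$ is large. Some point therefore lies in $v''+\mathcal B$ for at
least $2^{s-1}e^{-s/50}$ good vectors $v$. This exceeds $2^{0.82s}$, which bounds
the size of a Hamming ball of radius $s/4$. So two of these vectors differ in at
least $s/4$ places. Half their difference assigns signs to at least a quarter of
$S$, and lies in $2\mathcal B$.

Repeat on the unsigned elements until fewer than ten remain, and sign those
arbitrarily. The errors are bounded by a geometric series. Thus every subset has
a signing $v$ with $\|v\|_G\le C\sqrt n$.

Finally, round one binary digit at a time, as in~\cite{lsv}. If $2^lb$ is
integral and $l\ge1$, add $2^{-l}$ times such a signing of the set where $2^lb$
is odd. This lowers $l$ by one, and the total error is at most $C\sqrt n$. A
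general $b$ follows by approximation.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:levels}]
(b) Apply Thm.~\ref{thm:main} and~\eqref{eq:mask} to the function of norm $1$
with blocks $\big((|\hat f_j|^2+I/n)/2\big)^{1/2}$. The resulting mask $b$
dominates $cf$, and every singular value of every $\hat b_j$ is at least
$c/\sqrt n$. Round $Kb$ by Lemma~\ref{lem:round} and divide by $K$. This gives a
mask $a$ with $\|\hat a_j-\hat b_j\|_\op\le C/(K\sqrt n)$. For a large universal
$K$, the mask $a$ dominates $b/2$.

(a) Haar measure now has no atoms. By Lyapunov's convexity theorem, a function
with values in $[-M,M]$ can be replaced by one with values in $\{-M,M\}$,
without changing its integrals against finitely many given integrable functions.

Put $\eta_i=2^{-i}\eta_0$. We construct functions $g_i$ with
$|g_i|\le1-4\eta_i$ that dominate $\theta_if$. Thm.~\ref{thm:main}, rescaled,
provides $g_0$ with a universal $\theta_0\in(0,1]$. Given $g_i$, choose a finite
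set of blocks outside which $f$ has norm at most $\eta_i^5$. Let $\varphi$ be the
part of $\theta_if$ outside this set. Choose $s_i$ with values $\pm(1-4\eta_i)$
that has the same blocks as $g_i$ on the set and satisfies
$\int s_ig_i=\int g_i^2$. Then
$|(\hat s_i)_j|^2+|\hat\varphi_j|^2\succeq\theta_i^2|\hat f_j|^2$ for every $j$.
Lemma~\ref{lem:repair} gives $g_{i+1}=s_i+u$ with
\[
1-6\eta_i\le|g_{i+1}|\le1-4\eta_{i+1},\qquad
\theta_{i+1}^2=(1-4\eta_i)\theta_i^2 .
\]
For $i\ge1$ we have $\|s_i-g_i\|_2^2=\|s_i\|_2^2-\|g_i\|_2^2\le24\eta_i$. So
$g_i$ converges in $L^2$ to a function with values $\pm1$. This limit dominates
$\theta_0f/\sqrt2$, because $\sum4\eta_i\le1/2$. Apply~\eqref{eq:mask}.
\end{proof}

Lemma~\ref{lem:round} also applies to the flat mask of Thm.~\ref{thm:flat}.
Rounding it to $K+1$ levels changes each singular value on the functions of mean
zero by a relative error of at most $C/K$.

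\section{Discussion and Future Work}

The conclusion of~\cite{atyw}, that Parseval's identity is the only obstruction
to aperture design up to a constant, does not depend on commutativity. Our
constants are large, and we do not improve the known ones for cyclic groups. The
imaging model is also idealized: we make no claim that every finite group is
realized by a practical camera.

Thm.~\ref{thm:main} extends to complex $f=f_1+if_2$ and complex $h$, at the cost
of a factor $\sqrt2$ in both norm bounds. One dominates the real function whose
blocks are the square roots of $2|(\hat f_1)_j|^2+2|(\hat f_2)_j|^2$.
Equivalently, every $f\in L^2(G)$ satisfies $\hat f(\pi)=R_\pi\hat g(\pi)$ in
every irreducible unitary representation $\pi$, with contractions $R_\pi$ and a
single continuous $g$.

Three questions remain. The first is whether two gray levels suffice on every
finite group. Our rounding error has the same order as a flat spectrum, so the
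argument does not reach $K=1$. The second is whether the constant $M$ in
Thm.~\ref{thm:flat} can tend to $1$ as the order of the group grows. The third
concerns sensors with fewer pixels than the scene, a problem raised
in~\cite{atyw}. Blocks may then have fewer rows than columns. If two such
matrices have the same shape and the smaller one in the operator order has full
row rank, their kernels must agree. Exact linear constraints then appear, which
the truncation step does not preserve.

\end{document}
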